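# A short proof of the excess risk bound for linear adjustment under posterior drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the excess risk bound of Maity, Dutta, Terhorst, Sun and Banerjee for their linearly adjusted transfer classifier. One deterministic inequality bounds the error in the transfer parameter by three sample averages, and Markov's inequality completes the argument. For a bounded adjustment feature, we obtain the stated rate without its logarithmic factor. The original statement needs correction: no distribution satisfies its strong convexity and tail assumptions together, and under local strong convexity no classifier attains the stated rate over all sub-Gaussian features. For those features the same proof gives a corrected rate, which is optimal up to the constant in a subpolynomial factor.

## 1 Introduction

Transfer learning uses a large sample from a source population to improve prediction in a target population where data are scarce. Any guarantee depends on how the two populations are related. Under *posterior drift* they have different regression functions, $\eta_P(x)=\mathbb P(y=1\mid x)$ and $\eta_Q(x)=\mathbb Q(y=1\mid x)$. Cai and Wei (2021) found minimax rates when the two decision boundaries agree, and Reeve et al. (2021) allowed covariate-dependent relationships that move the boundary.

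This paper concerns the model of Maity et al. (2021), in which the log-odds differ by a linear function of a known feature $T(x)\in\mathbf R^{d_T}$:
$$
\gamma(\eta_Q(x))=\gamma(\eta_P(x))+\beta^\top T(x),\qquad \gamma(p)=\log\frac p{1-p}. \tag{1.1}
$$
Their classifier $\hat f$ estimates $\eta_P$ at a pointwise rate $r_m$ from $m$ source observations. It then fits $\beta$ by logistic regression on $n$ target observations. Their main result (Theorem 2.6) states that, under a margin condition with exponent $\alpha$, the expected target excess risk is at most
$$
C\Big(r_m\sqrt{\log n}+\sqrt{d_T/n}\Big)^{1+\alpha}. \tag{1.2}
$$
Their proof, the only one we know, uses ten lemmas. It passes through almost sure consistency, Egorov's theorem, a union bound over the target sample, a covering argument and dyadic peeling. All our references to that paper are to the arXiv version; we have not compared it with the journal text.

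We replace these steps by one inequality, valid for every sample, and one moment computation. To make sense of (1.2) we must also repair a hypothesis. As printed, the theorem holds vacuously, because it requires a Lipschitz function to be strongly convex on all of $\mathbf R^{d_T}$. We use the weaker, local form of that hypothesis and prove the following.

- For bounded $T$, the bound (1.2) holds even without the factor $\sqrt{\log n}$ (Theorem 1(a)).
- For general sub-Gaussian $T$, it holds up to subpolynomial factors in $n$ (Theorem 1(b)). No classifier can avoid factors of this form, so (1.2) itself is false in this generality (Theorem 2).
- The constant $C$, originally asserted to be free of $\alpha$, must depend on $\alpha$ (Remark 3).

The ingredients have precedents. Using convexity to avoid a separate consistency proof is the method of Hjort and Pollard (1993). Our curvature inequality is a scalar form of the self-concordance bounds of Bach (2010). That approach was developed for random designs by Ostrovskii and Bach (2021), and for estimated nuisance functions by Liu et al. (2022), who assume that the estimator is already localized. The Lipschitz bounds in Lemma 1 appear in Maity et al. (2021), and the final step is a moment version of Lemma 3.1 of Audibert and Tsybakov (2007). We prove all that we need from these works and quote only textbook inequalities.

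Section 2 describes the classifier and states the results, and Section 3 lists open questions. The quoted inequalities are in Appendix A and the proofs are in Appendix B.

## 2 Linear adjustment for the logistic model

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\sigma=\gamma^{-1}$. The source and target samples are independent, with $m>n\ge2$. Expectation over both samples is denoted by $\mathbf E$, and $\|\xi\|_q=(\mathbf E|\xi|^q)^{1/q}$. For a function $g(x,y)$, $\mathbb Qg$ is its mean under $\mathbb Q$ and $\mathbb Q_ng$ is its average over the target sample.

Adding $u$ to the log-odds of $p$ gives the probability
$$
F(p,u)=\frac{pe^u}{1-p+pe^u},\qquad p\in[0,1],\ u\in\mathbf R,
$$
so (1.1) reads $\eta_Q=F(\eta_P,\beta^\top T)$. Let $\hat\eta_P$ be a $[0,1]$-valued estimator computed from the source sample. The estimate $\hat\beta$ is any measurable minimizer of the convex function
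$$
L(\theta)=\mathbb Q_n\Big[\log\big(1-\hat\eta_P+\hat\eta_Pe^{\theta^\top T}\big)-y\,\theta^\top T\Big]. \tag{2.1}
$$
Up to a term free of $\theta$, this is the logistic loss with offset $\gamma(\hat\eta_P)$, and it remains defined where $\hat\eta_P\in\{0,1\}$. If $L$ has no minimizer, $\hat\beta$ may take any value. The fitted regression function and the classifier are
$$
\hat\eta_Q=F(\hat\eta_P,\hat\beta^\top T),\qquad \hat f=\mathbb I\{\hat\eta_Q>1/2\}.
$$

### 2.1 Convergence of the excess risk

Let $f_*=\mathbb I\{\eta_Q>1/2\}$ and $\Delta=|\eta_Q-1/2|$. The excess risk of a classifier $f$ is
$$
\mathcal E_{\mathbb Q}(f)=\mathbb Q(f(x)\ne y)-\mathbb Q(f_*(x)\ne y)=2\int\Delta\,\mathbb I\{f\ne f_*\}\,d\mathbb Q_X. \tag{2.2}
$$
We make four assumptions. The first describes the accuracy of the source estimate.

**Assumption 1 (Source concentration).** For $\mathbb Q_X$-almost every $x$ and all $t>0$,
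$$
\Pr\big(|\hat\eta_P(x)-\eta_P(x)|>t\big)\le c_1\exp(-c_2t^2/r_m^2).
$$

This is the form used in the original proof. The original statement imposes the bound $\mathbb P_X$-almost everywhere and requires $\operatorname{supp}\mathbb Q_X\subseteq\operatorname{supp}\mathbb P_X$. That gives Assumption 1 when $\mathbb Q_X\ll\mathbb P_X$. It also does so when $\hat\eta_P$ and $\eta_P$ are continuous, as the original proof takes them to be: approach $x$ by points where the bound holds and apply Fatou's lemma.

The second assumption controls the tails of the feature.

**Assumption 2 (Sub-Gaussian tails).** For all unit vectors $a$ and all $t>0$, $\ \mathbb Q(|a^\top T|>t)\le2e^{-t^2/M}$.

This follows from the original one-sided condition $\mathbb Q(a^\top T>t)\le e^{-t^2/M}$. The third assumption takes the place of strong convexity.

**Assumption 3 (Local curvature).** $|\beta|\le b$ and $\mathbb Q\big[\eta_Q(1-\eta_Q)TT^\top\big]\succeq2\kappa I$, where $\kappa>0$.

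For comparison, let $\bar L$ be (2.1) with $\mathbb Q$ and $\eta_P$ in place of $\mathbb Q_n$ and $\hat\eta_P$. Maity et al. (2021) require
$$
\bar L(\theta')\ge\bar L(\theta)+\nabla\bar L(\theta)^\top(\theta'-\theta)+\kappa|\theta'-\theta|^2 \tag{2.3}
$$
for all $\theta,\theta'$. But $|a^\top\nabla\bar L|\le\mathbb Q|a^\top T|\le\sqrt{\pi M}$ for every unit vector $a$. So $\bar L$ grows at most linearly, and (2.3) cannot hold globally.

If (2.3) holds just on an open ball containing $0$ and $\beta$, then Assumption 3 holds with $b=\sqrt{\pi M}/\kappa$. Indeed, the matrix in Assumption 3 is $\nabla^2\bar L(\beta)$. Also $\nabla\bar L(\beta)=0$, so $\kappa|\beta|^2\le\bar L(0)-\bar L(\beta)\le\sqrt{\pi M}\,|\beta|$.

The last assumption is unchanged.

**Assumption 4 (Margin condition).** For all $t>0$, $\ \mathbb Q_X(0<\Delta<t)\le C_\alpha t^\alpha$, where $\alpha>0$.

Fix $T$, the source estimator and the constants above. Let $\mathcal P$ be the class of pairs $(\mathbb P,\mathbb Q)$ that satisfy (1.1) and Assumptions 1–4. Let $\mathcal P_B$ be the subclass on which $|T|\le B$ holds $\mathbb Q_X$-almost surely.

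**Theorem 1 (Upper bound).** *There are constants $C$ and $c$, depending only on $d_T$ and the constants in Assumptions 1–4, and a constant $C_B$ depending also on $B$, such that*
$$
\text{(a)}\qquad\sup_{\mathcal P_B}\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le C_B\Big(r_m+\sqrt{\frac{d_T}n}\Big)^{1+\alpha},
$$
$$
\text{(b)}\qquad\sup_{\mathcal P}\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le C\Big(r_m\,e^{c\sqrt{\log n}}+\sqrt{\frac{\log n}n}\Big)^{1+\alpha}.
$$

The proof is in Appendix B.1, and its idea is as follows. At distance $s\le1$ from $\beta$, the outward derivative of $L$ is at least $\lambda s-Z$. Here $\lambda>0$ is a constant, and $Z$ consists of three sample averages that involve neither $s$ nor the direction. Convexity then gives $\min(1,|\hat\beta-\beta|)\le Z/\lambda$. The truncation at $1$ costs nothing, since two probabilities differ by at most $1$. Hence no consistency argument is needed, and a single moment of $Z$ suffices.

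**Remark 1.** Part (a) covers every continuous $T$ on a compact feature space. Its constant can be taken free of $d_T$, because taking traces in Assumption 3 gives $d_T\le B^2/(8\kappa)$. The factor $\sqrt{\log n}$ in (1.2) came from a union bound over the target sample, which we replace by Fubini's theorem. For an $s$-smooth $\eta_P$ on $\mathbf R^{d_F}$, with $r_m=m^{-s/(2s+d_F)}$, part (a) has exactly the order of the lower bound stated in Theorem 2.10 of Maity et al. (2021). We neither use nor reprove that lower bound.

**Remark 2.** The rate in (a) also holds for unbounded $T$ if the margin condition holds for the weighted measure $e^{(b+1)(2+\alpha)|T|}\,d\mathbb Q_X$. This is shown at the end of the proof of Theorem 1.

Without such a condition, $T$ can be large exactly where $\eta_Q$ is close to $1/2$, and estimation errors are magnified there. The extra factors in (b) are then necessary.

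**Theorem 2 (Lower bound).** *Fix $\alpha>0$, let $T(x)=x$ on $[0,\infty)$, and let $r_m=m^{-1/2}$. There are a source estimator and constants in Assumptions 1–4 such that, for all sufficiently large $n$ and all $m>n$,*
$$
\inf_f\sup_{\mathcal P}\mathbf E\,\mathcal E_{\mathbb Q}(f)\ge\frac{e^{-3}}{10}\Big(r_m\,e^{\frac12\sqrt{\log n}}+\sqrt{\frac{\log n}n}\Big)^{1+\alpha}.
$$
*The infimum is over all classifiers computed from the two samples. The pairs that give this bound satisfy every original assumption except global strong convexity. They satisfy (2.3) on each bounded interval, with a modulus free of $m$ and $n$.*

The proof is in Appendix B.2. The ratio of this bound to (1.2) tends to infinity with $n$, whatever $m>n$ may be. The discrepancy can be seen in the last lemma of the original upper bound proof, where a factor of the form $\exp(c\sqrt{\log(1/\delta)})$ is treated as a constant although $\delta\to0$.

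**Remark 3.** The constant in (1.2) cannot be independent of $\alpha$, even when $|T|\le2$, $C_\alpha=1$ and all other constants are fixed. An example is given at the end of Appendix B.2.

## 3 Future work

**Growing dimension.** We have treated $d_T$ as fixed. The best dependence on $d_T$ in Theorem 1(b) should require bounds on $(\hat\beta-\beta)^\top T(x)$ in individual directions, whereas our argument bounds only $|\hat\beta-\beta|$.

**The exponent for unbounded features.** Theorems 1(b) and 2 differ in the constant that multiplies $\sqrt{\log n}$ in the exponent. We have not determined its best value in terms of $b$, $M$ and $\alpha$.

## A Technical facts

**Moments of an average.** For $q\ge2$ and i.i.d. real random variables $\xi_i\in L^q$,
$$
\Big\|\frac1n\sum_{i=1}^n(\xi_i-\mathbf E\xi_i)\Big\|_q\le C_q\,n^{-1/2}\|\xi_1\|_q. \tag{A.1}
$$
This is the Marcinkiewicz–Zygmund inequality (Chow and Teicher, 1997, Section 10.3) followed by the triangle inequality in $L^{q/2}$.

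**Two-point testing.** For probability measures $H_1,H_{-1}$ and any test $\psi$ with values in $\{\pm1\}$,
$$
\max_{\nu=\pm1}H_\nu(\psi\ne\nu)\ge\tfrac14e^{-\mathrm{KL}(H_1\|H_{-1})}. \tag{A.2}
$$
See Tsybakov (2009, Theorem 2.2(iii)). We use this only for the lower bounds.

## B Proofs

### B.1 Upper bound

**Proof of Theorem 1.** Let $C$ denote constants of the kind allowed in the theorem. Put
$$
q=2+\alpha,\qquad\eta=\eta_Q,\qquad W=1+|T|,\qquad p=F(\hat\eta_P,\beta^\top T).
$$
Thus $p$ is the estimate of $\eta$ that one would use if $\beta$ were known. It depends only on the source sample. By Lemma 1(ii) below and integration of the tail in Assumption 1,
$$
\|p(x)-\eta(x)\|_q\le Ce^{b|T(x)|}r_m\qquad\text{for $\mathbb Q_X$-almost every }x. \tag{B.1}
$$
Applying Assumption 2 to each coordinate gives
$$
\mathbb Q(|T|>R)\le2d_T\,e^{-R^2/(d_TM)}, \tag{B.2}
$$
so each exponential moment of $|T|$ is bounded uniformly over $\mathcal P$.

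*Step 1: the transfer parameter.* Define $G=\eta(1-\eta)TT^\top/W$, $\ \lambda=16\kappa^2/\mathbb Q[W^3]$, and
$$
Z=\big|\mathbb Q_n[(y-\eta)T]\big|+\big|\mathbb Q_nG-\mathbb QG\big|+2\,\mathbb Q_n\big[|p-\eta|\,|T|\big].
$$
Lemma 2 below gives $\min(1,|\hat\beta-\beta|)\le Z/\lambda$, and $1/\lambda\le C$ by (B.2).

The entries of $(y-\eta)T$ and of $G$ are at most $|T|$ in absolute value, and $(y-\eta)T$ has mean zero. So by (A.1), applied entrywise, the first two terms of $Z$ have $L^q$ norm at most $Cn^{-1/2}$. For the third term, the triangle inequality, independence of the two samples and (B.1) give
$$
\Big\|\mathbb Q_n\big[|p-\eta|\,|T|\big]\Big\|_q\le\Big(\int\|p(x)-\eta(x)\|_q^q\,|T(x)|^q\,d\mathbb Q_X(x)\Big)^{1/q}\le Cr_m.
$$
Hence $\|Z\|_q\le C(r_m+n^{-1/2})$.

*Step 2: the regression function.* By Lemma 1(i), $\hat\eta_Q=F(p,(\hat\beta-\beta)^\top T)$. By Lemma 1(ii),
$$
|\hat\eta_Q-p|\le\min\big(1,|\hat\beta-\beta|\,|T|\big)\le WZ/\lambda.
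$$
Combining this with (B.1), for almost every $x$ with $|T(x)|\le R$ we have
$$
\|\hat\eta_Q(x)-\eta(x)\|_q\le\varepsilon_R:=C\big(e^{(b+1)R}r_m+(1+R)n^{-1/2}\big). \tag{B.3}
$$

*Step 3: the excess risk.* If $\hat f(x)\ne f_*(x)$, then $|\hat\eta_Q(x)-\eta(x)|\ge\Delta(x)$. At points where $\Delta>0$ and (B.3) holds, Markov's inequality therefore gives
$$
\Delta\Pr(\hat f\ne f_*)\le\Delta\min\{1,(\varepsilon_R/\Delta)^{2+\alpha}\}\le\varepsilon_R\min\{1,(\varepsilon_R/\Delta)^{1+\alpha}\}.
$$
By Assumption 4, the integral of the last minimum over $\{\Delta>0\}$ is
$$
\int_0^1\mathbb Q_X\big(0<\Delta<\varepsilon_R\,t^{-1/(1+\alpha)}\big)\,dt\le(1+\alpha)C_\alpha\varepsilon_R^\alpha.
$$
So (2.2) yields, for every $R\ge0$,
$$
\mathbf E\,\mathcal E_{\mathbb Q}(\hat f)\le2(1+\alpha)C_\alpha\,\varepsilon_R^{1+\alpha}+\mathbb Q(|T|>R).
$$
Taking $R=B$ proves (a). Taking $R=\sqrt{(1+\alpha)d_TM\log n}$ and using (B.2) proves (b).

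For Remark 2, put $V=e^{(b+1)|T|}\ge1$. Then (B.3) gives $\|\hat\eta_Q(x)-\eta(x)\|_q\le V(x)\varepsilon_0$, so $\Pr(\hat f\ne f_*)\le V^q\min\{1,(\varepsilon_0/\Delta)^q\}$. Now apply Step 3 with $\varepsilon_0$ and the measure $V^q\,d\mathbb Q_X$. ∎

**Lemma 1.** *For $p,p'\in[0,1]$ and $u,v\in\mathbf R$:*

*(i) $F(F(p,u),v)=F(p,u+v)$;*

*(ii) $|F(p,u)-F(p',u)|\le e^{|u|}|p-p'|$ and $|F(p,u)-p|\le|u|$;*

*(iii) $u\,(F(p,u)-p)\ge p(1-p)\,u^2/(1+|u|)$.*

**Proof.** Part (i) follows by substitution. For (ii), note that $\partial_pF=e^u/(1-p+pe^u)^2\le e^{|u|}$, that $\partial_uF=F(1-F)\in[0,1]$, and that $F(p,0)=p$. For (iii),
$$
u\,(F(p,u)-p)=p(1-p)\frac{u(e^u-1)}{1-p+pe^u}\ge p(1-p)\,|u|\,(1-e^{-|u|}),
$$
because the denominator is at most $\max(1,e^u)$. Finally, $e^{-|u|}\le1/(1+|u|)$. ∎

**Lemma 2.** *For every realization of the two samples, $\min(1,|\hat\beta-\beta|)\le Z/\lambda$.*

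**Proof.** Let $a$ be a unit vector and $u=a^\top T$. By Assumption 3 and the Cauchy–Schwarz inequality,
$$
4\kappa^2\le\big(\mathbb Q[\eta(1-\eta)u^2]\big)^2\le a^\top(\mathbb QG)a\cdot\mathbb Q[\eta(1-\eta)u^2W]\le a^\top(\mathbb QG)a\cdot\tfrac14\mathbb Q[W^3].
$$
Thus $a^\top(\mathbb QG)a\ge\lambda$.

Let $0<s\le1$. Lemma 1(iii) and the bound $|p(1-p)-\eta(1-\eta)|\le|p-\eta|$ give
$$
u\,(F(p,su)-p)\ge s\,p(1-p)\,u^2/W\ge s\,a^\top Ga-|p-\eta|\,|T|.
$$
Differentiating (2.1) and using Lemma 1(i), we obtain
$$
a^\top\nabla L(\beta+sa)=\mathbb Q_n\big[u(F(p,su)-p)+u(p-\eta)+u(\eta-y)\big]\ge\lambda s-Z.
$$
If $Z\ge\lambda$, the lemma is trivial. Otherwise take any $s\in(Z/\lambda,1]$. By convexity, $L$ is strictly increasing along every ray from $\beta$ beyond distance $s$. So $L$ attains its minimum, and every minimizer lies within distance $s$ of $\beta$. Let $s$ decrease to $Z/\lambda$. ∎

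### B.2 Lower bound

**Proof of Theorem 2.** Put
$$
R=\sqrt{\log n},\qquad\tau=e^{R/2}m^{-1/2},\qquad\delta=\tau+Rn^{-1/2}.
$$
Uniformly over $m>n$ we have $\delta\le n^{-1/2+o(1)}$. So for large $n$,
$$
R>1,\qquad\delta\le n^{-1/4},\qquad\delta^\alpha\le\tfrac14,\qquad n\delta^{2+\alpha}\le1.
$$
For $\nu=\pm1$, define a pair $(\mathbb P_\nu,\mathbb Q_\nu)$ on three points by the following table. It satisfies (1.1) with $\beta_\nu=1+\nu n^{-1/2}$.

| $x$ | $0$ | $1$ | $R$ |
|---|---|---|---|
| $\mathbb P_X$ | $1/3$ | $1/3$ | $1/3$ |
| $\mathbb Q_X$ | $1/2$ | $1/2-\delta^\alpha$ | $\delta^\alpha$ |
| $\gamma(\eta_P)$ | $1$ | $1$ | $-R+\nu\tau$ |
| $\gamma(\eta_Q)$ | $1$ | $2+\nu n^{-1/2}$ | $\nu\delta$ |

The two marginals have the same support. We check the four assumptions in order.

1. Let $\hat\eta_P(x)=\min\big(1,\frac3m\sum_jy_j\mathbb I\{x_j=x\}\big)$, where the sum runs over the source sample. Hoeffding's inequality gives Assumption 1 with $c_1=2$ and $c_2=2/9$.
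2. The feature is nonnegative. The probability $\mathbb Q(T>t)$ equals $1/2$ for $0<t<1$, equals $\delta^\alpha\le e^{-\alpha R^2/4}$ for $1\le t<R$, and vanishes for $t\ge R$. It is therefore at most $e^{-t^2/M}$ with $M=\max(2,4/\alpha)$.
3. The point $x=1$ alone gives $\bar L''(\theta)\ge\frac14\sigma'(1+\theta)$. This proves uniform strong convexity on each bounded interval, and Assumption 3 with $b=2$ and $\kappa=\sigma'(3)/8$.
4. By concavity, $\sigma(v)-\frac12\ge v/5$ on $[0,1]$. Hence $\Delta(0),\Delta(1)\ge1/5$ and $\Delta(R)\ge\delta/5$. So Assumption 4 holds with $C_\alpha=5^\alpha$.

Let $H_\nu=\mathbb P_\nu^{\otimes m}\otimes\mathbb Q_\nu^{\otimes n}$. By Taylor's theorem for $v\mapsto\log(1+e^v)$, the divergence between Bernoulli laws with log-odds $v$ and $v'$ equals $\frac12\sigma'(w)(v-v')^2$ for some $w$ between them. Since $\sigma'(w)\le\min(1/4,e^w)$ and $\tau\le1$,
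$$
\mathrm{KL}(H_1\|H_{-1})\le\frac m3\cdot\frac{e^{1-R}}2(2\tau)^2+\frac n8\Big(\frac4n+4\delta^{2+\alpha}\Big)\le\frac{2e}3+1<3.
$$
The Bayes label at $R$ is $1$ when $\nu=1$ and $0$ when $\nu=-1$. By (A.2), for one of the two values of $\nu$, any given classifier mislabels $R$ with probability at least $e^{-3}/4$. By (2.2), this error costs at least $\frac25\delta^{1+\alpha}$. Multiplying the two bounds proves the theorem. ∎

**Proof of Remark 3.** Let $\alpha\ge1$, and keep $T$, $r_m$ and $\hat\eta_P$ as above. On the points $0,1,2$, take $\mathbb P_X$ uniform, $\beta=0$, and
$$
\mathbb Q_X=\big(\tfrac12,\ \tfrac12-4^{-\alpha},\ 4^{-\alpha}\big),\qquad\eta_P=\eta_Q=\big(\tfrac12,\ \tfrac12,\ \tfrac12+\tfrac\nu4\big).
$$
For every $\alpha\ge1$, the assumptions hold with $C_\alpha=1$, $M=8$, $\kappa=1/32$ and the same $c_1,c_2$. Each observation contributes less than $1$ to the divergence between $\nu=1$ and $\nu=-1$. By (A.2), every classifier has expected excess risk at least $\frac18e^{-(m+n)}4^{-\alpha}$ for one value of $\nu$.

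Now fix $m>n$ so large that $r_m\sqrt{\log n}+n^{-1/2}\le1/8$. Then (1.2) forces $C\ge2^\alpha e^{-(m+n)}$, which is unbounded in $\alpha$. ∎
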